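\documentclass[11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\def\QED{\mbox{\rule[0pt]{1.5ex}{1.5ex}}}
\newcommand{\rank}{\mathrm{rank}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\pair}[2]{\langle #1 \,;\, #2 \rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Undecidability and Universality of Individual Key Rates\\ in Vector Linear Secure Aggregation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In vector linear secure aggregation, a server computes one linear function of the inputs of $K$ users and must learn nothing further about a second one. The optimal communication rate and total key rate are known, while the optimal sizes of the individual keys have remained open. We show that no algorithm determines them exactly. Over any fixed finite field, and with nonlinear schemes allowed, it is undecidable whether the optimal individual key rate equals $1/2$, and it is undecidable whether scalar linear schemes minimize the sum of the key rates. We also show that the key rate region is universal. Take any nonempty, closed, convex and upward closed subset of $[0,1]^m$ whose rational non-members can be listed by an algorithm. Then in some instance this set is exactly the key rate tradeoff of $m$ users when all other users have key rate $1/2$. In particular, one fixed instance has an undecidable key rate region that admits no single-letter description with bounded alphabets. All results hold already when the function to protect consists of two sums of two inputs each.
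\end{abstract}

\newpage
\allowdisplaybreaks
\section{Introduction}
Vector linear secure aggregation was introduced by Yuan and Sun \cite{Yuan_Sun} as an extension of secure summation \cite{Zhao_Sun}. Each of $K$ users has an input $W_k$ and a key $Z_k$, and sends one message to a server. The server must obtain ${\bf F}[W_1;\cdots;W_K]$ and may learn nothing more about ${\bf G}[W_1;\cdots;W_K]$, where ${\bf F},{\bf G}$ are given matrices over a finite field. Two of the three costs of this task have simple formulas \cite{Yuan_Sun}. Per input symbol, each user sends $1$ symbol, and the keys jointly contain $\rank([{\bf F};{\bf G}])-\rank({\bf F})$ symbols of randomness.

The third cost, the size of the key that each user stores, was left open. Yuan and Sun gave a three-user instance with a lower bound of $1/2$ and an upper bound of $2/3$, the latter obtained by time sharing among scalar linear schemes, and asked which bound is tight. Hu and Ulukus \cite{Hu_Ulukus} then described, for all ${\bf F},{\bf G}$, the polyhedron of key rates achieved by such time sharing. They proved that its vertices are corner points of the optimal region. These results invite the search for a rank formula or a linear program that gives the whole region.

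The main result of this work is that the region can be as complicated as any convex set that an algorithm can approach from outside. Every such subset of $[0,1]^m$ that is nonempty and upward closed is, with no rescaling, the exact key rate tradeoff of $m$ users of some instance when the other users have key rate $1/2$ (Theorem \ref{thm:univ}). Moreover, both halves of the question of Yuan and Sun are undecidable for general instances. No algorithm tells whether the lower bound $1/2$ is tight (Theorem \ref{thm:half}), and no algorithm tells whether scalar linear schemes minimize the sum of the key rates (Theorem \ref{thm:sum}). These statements hold over every finite field and against all schemes, linear or not. The protected function is always a pair of sums of two inputs, and only ${\bf F}$ varies.

Undecidability is known for network coding and for entropic cones \cite{Li, Kuhne_Yashfe, Yashfe}, and very recently for linear information and rank inequalities \cite{Bag1, Bag2}. In those problems one may constrain the joint entropies of many chosen sets of variables. Here there is one hop, one decoder, one security constraint and no collusion, the keys may be arbitrarily correlated, and only the size of each single key is charged. The main challenge is therefore the converse, where structure must be extracted from these sizes alone. We arrange the users in pairs whose key lengths add up to about one input length. Using the polynomial Freiman--Ruzsa theorem of Gowers, Green, Manners and Tao \cite{GGMT1,GGMT2}, we show that such pairs must split a vector by a \emph{linear} map, and that many pairs can be made to use the \emph{same} map. The scheme chooses these maps, while ${\bf F}$ dictates how they are composed. Key rates thus become ranks of arbitrary polynomials in unknown matrices, and we use such polynomials to describe tilings of the plane.

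\section{Problem Statement}\label{sec:model}
We use the model of \cite{Yuan_Sun}, with a separate key length for each user as in \cite{Hu_Ulukus}. Let $q$ be a power of a prime $p$, let $\V=\mathbb{F}_q^L$, and write $[K]=\{1,\cdots,K\}$. Entropy is measured in $q$-ary units. The inputs $W_1,\cdots,W_K$ are independent and uniform on $\V$, and they form the rows of ${\bf W}$. The keys $Z_k\in\mathbb{F}_q^{L_k}$ are functions of a source key $Z_\Sigma$, and are jointly independent of ${\bf W}$. Put $F={\bf F}{\bf W}$ and $G={\bf G}{\bf W}$, where ${\bf F},{\bf G}$ have full row rank and ${\bf F}$ has no zero column. In a \emph{scheme}, User $k$ sends a function $X_k$ of $(W_k,Z_k)$, and
\begin{eqnarray}
\mbox{[Correctness]} && H\big(F \,\big|\, (X_k)_{k\in[K]}\big)=0, \label{corr}\\
\mbox{[Security]} && I\big(G;(X_k)_{k\in[K]} \,\big|\, F\big)=0. \label{security}
\end{eqnarray}
A tuple $(R_1,\cdots,R_K)$ is achievable if some scheme, with any $L$, has $L_k/L\le R_k$ for all $k$. The \emph{key rate region} $\mathcal{R}$ is the closure of the set of achievable tuples. The optimal individual key rate is
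\begin{eqnarray}
R_Z^* \triangleq \min\{R : (R,\cdots,R)\in\mathcal{R}\}.
\end{eqnarray}
We write $\mathcal{R}_{\rm sc}$ for the convex hull of the tuples achieved by linear schemes with $L=1$. This is the achievable region of \cite{Hu_Ulukus}.

All our instances are \emph{two-sum instances}. By this we mean that ${\bf F},{\bf G}$ are integer matrices that satisfy the above assumptions over every field, and that for four distinct users $k_1,\cdots,k_4$,
\begin{eqnarray}
G=[W_{k_1}+W_{k_2};\,W_{k_3}+W_{k_4}], \qquad \rank([{\bf F};{\bf G}])=\rank({\bf F})+2. \label{twosum}
\end{eqnarray}
By \cite{Yuan_Sun}, such an instance has optimal communication rate $1$ and optimal total key rate $2$. Every scheme that we construct attains both values. Our converses place no limit on the size of the messages or of $Z_\Sigma$.

\section{Results}
Call $\mathcal{C}\subseteq[0,1]^m$ an \emph{effective tradeoff} if it is nonempty, closed, convex and upward closed within $[0,1]^m$, and some algorithm lists the rational points of $[0,1]^m\setminus\mathcal{C}$. Any tradeoff between key rates is closed, convex and upward closed, so the real restriction is the last one.

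\begin{theorem}\label{thm:univ}
For every effective tradeoff $\mathcal{C}\subseteq[0,1]^m$ there is a two-sum instance such that, over every finite field,
\begin{eqnarray}
\left\{(R_1,\cdots,R_m)\in[0,1]^m : \left(R_1,\cdots,R_m,\tfrac12,\cdots,\tfrac12\right)\in\mathcal{R}\right\}=\mathcal{C}. \label{section}
\end{eqnarray}
\end{theorem}

By a \emph{single-letter description} of a region we mean any first-order formula over the reals that defines it using $+,\times,<,\exp$ and real constants. This covers all expressions built from finitely many inequalities among rates and entropies of auxiliary variables on alphabets of fixed size, together with unions over distributions, convex hulls and closures.

\begin{corollary}\label{cor}
Over every finite field the following hold.
\begin{enumerate}
\item[(a)] There is a two-sum instance for which $\min\{R_1:(R_1,\frac12,\cdots,\frac12)\in\mathcal{R}\}$ is a noncomputable real number.
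\item[(b)] There is a two-sum instance for which membership of a rational tuple in $\mathcal{R}$ is undecidable, and $\mathcal{R}$ has no single-letter description. In particular, $\mathcal{R}$ is not a polyhedron.
\end{enumerate}
\end{corollary}

{\it Proof:} Let $\mathcal{H}$ be a set of positive integers that can be listed but not decided by an algorithm. For (a), apply Theorem \ref{thm:univ} to $\mathcal{C}=[\sum_{n\in\mathcal{H}}2^{-n},1]$.

For (b), let $h_n(t)$ be the affine function that agrees with $(1-t)^2$ at the two ends of the interval $\mathcal{I}_n=(\frac1{2n+1},\frac1{2n-1})$. The set
\[
\mathcal{C}=\{(R_1,R_2)\in[0,1]^2 : R_2\ge(1-R_1)^2 \mbox{ and } R_2\ge h_n(R_1) \mbox{ for all } n\in\mathcal{H}\}
\]
is an effective tradeoff. For $t\in[0,1]$, the point $(t,(1-t)^2)$ lies outside $\mathcal{C}$ exactly when $t\in\bigcup_{n\in\mathcal{H}}\mathcal{I}_n$. Testing $t=\frac{1}{2n}$ would therefore decide $\mathcal{H}$. Also, a single-letter description of $\mathcal{R}$ would give one of this union, which has infinitely many components. This contradicts Wilkie's theorem \cite{Wilkie} that every subset of the line defined by such a formula is a finite union of points and intervals.
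\hfill\QED

\bigskip
The next result concerns the rate $R_Z^*$ studied in \cite{Yuan_Sun}. A \emph{tile set} is a finite nonempty set $\Sigma$ with two sets $\mathcal{B}_1,\mathcal{B}_2\subseteq\Sigma^2$ of forbidden pairs. A \emph{tiling} is a map $\tau:\mathbb{Z}^2\to\Sigma$ with $(\tau(v),\tau(v+e_i))\notin\mathcal{B}_i$ for all $v$ and $i=1,2$, where $e_1,e_2$ are the unit vectors. By Berger's theorem \cite{Berger}, it is undecidable whether a tile set has a tiling.

\begin{theorem}\label{thm:half}
From any tile set one can compute a two-sum instance such that, over every finite field, $R_Z^*=1/2$ if a tiling exists and $R_Z^*>1/2$ otherwise. Hence, over any fixed finite field, it is undecidable whether a given two-sum instance has $R_Z^*=1/2$.
\end{theorem}

It is just as hard to recognize that a known scheme cannot be improved.

\begin{theorem}\label{thm:sum}
Over any fixed finite field, it is undecidable whether a given two-sum instance satisfies
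\begin{eqnarray}
\min_{\mathcal{R}}\sum_{k\in[K]}R_k=\min_{\mathcal{R}_{\rm sc}}\sum_{k\in[K]}R_k. \label{sumopt}
\end{eqnarray}
In fact, no algorithm lists the two-sum instances that satisfy (\ref{sumopt}).
\end{theorem}

Thus every sound converse method with machine-checkable proofs fails to prove the optimality of some scalar linear scheme that is optimal. Theorems \ref{thm:univ} and \ref{thm:half} are proved in Sections \ref{sec:ach} and \ref{sec:conv}, and Theorem \ref{thm:sum} in Section \ref{sec:sum}.

\section{Achievability Proof}\label{sec:ach}
We first look at the building block of all our instances.

\subsection{Example: $K=6$, One Projection}
Consider
\begin{eqnarray}
F=[W_1+W_3-W_5;\,W_2+W_4-W_6], \qquad G=[W_1+W_2;\,W_3+W_4].
\end{eqnarray}
Let $x,r$ be independent and uniform on $\V$. For any $a,b$ computed from $x,r$, the messages
\begin{eqnarray}
\begin{array}{lll}
X_1=W_1+a, & X_3=W_3+b, & X_5=W_5+b+a,\\
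X_2=W_2+x-a, & X_4=W_4+r-b, & X_6=W_6+r+x-b-a
\end{array}
\end{eqnarray}
deliver $F$ and hide $G$ behind $(x,r)$. Choose $a=Px$ and $b=Pr$, where $P=P^2$ has rank $L/2$. The noise in the top row then lies in the image of $P$, and the noise in the bottom row lies in its kernel. Every key has rate $1/2$.

The same $P$ can be applied to any other vector $y$ computed from $x$. We add four users like Users $3$ to $6$, with $y+r$ in place of $r$ and $P(y+r)$ in place of $b$. The difference $P(y+r)-b=Py$ is now a combination of the users' noises with scalar coefficients, so ${\bf F}$ can refer to it. This use of $r$ is the self-correction device of linearity testing \cite{BLR}. Repeating it with several projections produces all their products.

\subsection{General Construction}\label{sec:general}
A \emph{system} $\mathcal{S}$ consists of polynomials $f_1,\cdots,f_m$ (the outputs, $m\ge0$) and finitely many polynomials $g_h$ (the relations), all with integer coefficients, in noncommuting variables $A_1,\cdots,A_\nu$. For a $d\times d$ matrix let $\rho=\rank/d$. The \emph{defect} of a tuple $A$ of $d\times d$ matrices is $\max_h\rho(g_h(A))$.

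To pass from matrices to projections, we substitute
\begin{eqnarray}
A_i=(Q_{i+2}-Q_1)(Q_2-Q_1)+(Q_2-Q_1)(Q_{i+2}-Q_1), \label{subst}
\end{eqnarray}
where $Q_1,\cdots,Q_{\nu+2}$ are new variables. Let $\hat f_i,\hat g_h$ be the resulting polynomials. Let $\mathcal{W}$ consist of the empty word and all suffixes of their monomials.

Each user will be labeled by an integer linear form in the \emph{symbols}
\[
x,\quad r,\quad a_j,\ b_j\ \ (j\in[\nu+2]),\quad y_w\ \ (w\in\mathcal{W} \mbox{ nonempty}).
\]
For the empty word put $y_\emptyset=x$. For a polynomial $\varphi=\sum_w c_w w$ put $y_\varphi=\sum_w c_w y_w$. User $i\in[m]$ has the form $y_{\hat f_i}$. The other users come in pairs, where the \emph{pair} $\pair{z}{u}$ consists of two users with forms $u$ and $z-u$. The pairs are
\begin{eqnarray}
&&\pair{x}{a_j},\quad \pair{r}{b_j},\quad \pair{r+x}{b_j+a_j} \qquad\mbox{for each } j, \label{pA}\\
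&&\pair{y_v+r}{y_w+b_j},\quad \pair{y_v+r+x}{y_w+b_j+a_j} \qquad\mbox{for each } w=Q_jv\in\mathcal{W}, \label{pB}\\
&&\pair{r}{b_1+y_{\hat g_h}} \qquad\mbox{for each } h. \label{pC}
\end{eqnarray}
The pairs (\ref{pA}) and (\ref{pC}) have \emph{level} $0$, and the pairs (\ref{pB}) have level $|w|$, the length of $w$. Every pair is included at least twice, each time with new users. Until Section \ref{sec:sum}, two copies will do.

The forms $x-a_1$, $r-b_1$, $a_j$, $b_j$ and $y_w+b_j$ (for $w=Q_jv$) are a basis over $\mathbb{Z}$ of all forms. Choose one user for each of them. For every remaining user $k$, let ${\bf F}$ have the row that expresses the identity
\[
(\mbox{form of User } k)-(\mbox{its expansion in the chosen forms})=0 .
\]
Over every field, ${\bf F}$ has full row rank. It has no zero column, because each chosen user has a second copy. A $K\times L$ matrix ${\bf D}$ satisfies ${\bf F}{\bf D}={\bf 0}$ exactly when its rows are the values of the users' forms under an assignment of vectors in $\V$ to the symbols, and this assignment is unique.

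Let the first row of ${\bf G}$ add the two users of one copy of $\pair{x}{a_1}$, and let the second do the same for $\pair{r}{b_1}$. Then
\begin{eqnarray}
{\bf G}{\bf D}=[x;r] \qquad\mbox{whenever } {\bf F}{\bf D}={\bf 0}. \label{GD}
\end{eqnarray}
Since $x,r$ are arbitrary, (\ref{twosum}) holds. We call this two-sum instance an \emph{instance of $\mathcal{S}$}.

Any assignment of the symbols as linear functions of $(x,r)$ gives a linear scheme. Take $Z_\Sigma=(x,r)$ uniform on $\V^2$, let $Z_k$ specify the $k$-th row of ${\bf D}$ within the subspace over which it ranges, and send
\begin{eqnarray}
{\bf X}\triangleq[X_1;\cdots;X_K]={\bf W}+{\bf D}. \label{scheme}
\end{eqnarray}
Correctness holds because ${\bf F}{\bf X}=F$. Since ${\bf W}$ is uniform, ${\bf X}$ is independent of $(x,r)$. Hence $G={\bf G}{\bf X}-[x;r]$ is independent of ${\bf X}$, which determines $F$, and (\ref{security}) follows.

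\begin{lemma}\label{lemma:scheme}
Let $A$ be a tuple of matrices over $\mathbb{F}_q$ with defect $\eta$. Then in any instance of $\mathcal{S}$ the tuple $(\rho(f_1(A)),\cdots,\rho(f_m(A)),\frac12+\eta,\cdots,\frac12+\eta)$ is achievable.
\end{lemma}

{\it Proof:} If the matrices are $d\times d$, set $L=2d$ and
\[
P_1=\begin{bmatrix}I&0\\0&0\end{bmatrix},\qquad
P_2=\begin{bmatrix}I&0\\I&0\end{bmatrix},\qquad
P_{i+2}=\begin{bmatrix}I&A_i\\0&0\end{bmatrix}.
\]
These are projections of rank $L/2$. At $Q=P$ the right side of (\ref{subst}) equals $\mathrm{diag}(A_i,A_i)$, so $\rho(\hat\varphi(P))=\rho(\varphi(A))$ for every polynomial $\varphi$. Use (\ref{scheme}) with
\[
a_j=P_jx,\qquad b_j=P_jr,\qquad y_w=w(P)x .
\]
Every pair $\pair{z}{u}$ in (\ref{pA}) and (\ref{pB}) then has $u=P_jz$, so both of its users need rate at most $1/2$. In (\ref{pC}), the extra term $\hat g_h(P)x$ raises each rate by at most $\eta$. User $i\in[m]$ needs $\hat f_i(P)x$, which has rate $\rho(f_i(A))$.
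\hfill\QED

\subsection{The System of a Tile Set}\label{sec:tile}
Fix a tile set with labels $\lambda=(\lambda_1,\cdots,\lambda_m):\Sigma\to\{0,1\}^m$. Its system has variables $T_i$, $Y_{i,k}$ and $B_{\sigma,k}$, for $i\in[2]$, $k\in[3]$ and $\sigma\in\Sigma$. It also has variables $T_i^{-1}$ and $Y_{i,k}^{-1}$, with relations that make them two-sided inverses. We call the $B_{\sigma,k}$ \emph{shares}, and abbreviate
\[
E_\sigma=B_{\sigma,1}+B_{\sigma,2}+B_{\sigma,3},\qquad B[v]=T_1^{v_1}T_2^{v_2}\,B\,T_2^{-v_2}T_1^{-v_1}\quad(v\in\mathbb{Z}^2).
\]
The other relations are the differences of the two sides of the following equations.
\begin{eqnarray}
&& T_1T_2=T_2T_1,\qquad Y_{i,k}T_j=T_jY_{i,k}\quad\mbox{for all } i,j,k, \label{r1}\\
&& E_\sigma^2=E_\sigma,\qquad E_\sigma E_{\sigma'}=0\quad(\sigma\ne\sigma'),\qquad \textstyle\sum_\sigma E_\sigma=1, \label{r2}\\
&& E_\sigma\, E_{\sigma'}[e_i]=0\quad\mbox{for } (\sigma,\sigma')\in\mathcal{B}_i, \label{r3}\\
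&& B\,B'[v]=B'[v]\,B\quad\mbox{for all shares } B,B' \mbox{ and all } v\in\{0,1\}^2, \label{r4}\\
&& Y_{i,k}\,B_{\sigma,l}\,Y_{i,k}^{-1}=B_{\sigma,l}+B_{\sigma,l}[e_i]\quad\mbox{for all } i,\sigma \mbox{ and } l\ne k. \label{r5}
\end{eqnarray}
The outputs are $f_i=\sum_\sigma\lambda_i(\sigma)E_\sigma$ for $i\in[m]$.

\begin{remark}
We want $E_\sigma[v]$ to behave like the event that cell $v$ carries tile $\sigma$, so all these elements should commute. Relation (\ref{r5}) will spread the finitely many commutations (\ref{r4}) over the plane, as in Baumslag's finitely presented metabelian group \cite{Baumslag}. Imposed on $E_\sigma$ itself, it would require the tile statistics to be invariant under a cellular automaton. We avoid this by splitting $E_\sigma$ into three additive shares, any two of which are uniform noise. Each commutation involves only two shares.
\end{remark}

\begin{lemma}\label{lemma:pattern}
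Let $\tau$ be a tiling and $\Lambda=[n]^2$. There is a tuple of matrices over $\mathbb{F}_p$ with defect at most $1/n$ and with $\rho(f_i)=n^{-2}\sum_{v\in\Lambda}\lambda_i(\tau(v))$ for all $i\in[m]$.
\end{lemma}

{\it Proof:} Let $\Theta$ be the set of families $\theta$ of arrays $\theta_{\sigma,k}:\Lambda\to\mathbb{F}_p$ such that
\begin{eqnarray}
\theta_{\sigma,1}(v)+\theta_{\sigma,2}(v)+\theta_{\sigma,3}(v)={\bf 1}\{\tau(v)=\sigma\} \qquad\mbox{for all } \sigma,v. \label{shares}
\end{eqnarray}
Define $\psi_{i,k}:\Theta\to\Theta$ as follows. For $l\ne k$, replace $\theta_{\sigma,l}(v)$ by $\theta_{\sigma,l}(v)+\theta_{\sigma,l}(v+e_i)$, simultaneously at all $v$ with $v+e_i\in\Lambda$. Then recompute $\theta_{\sigma,k}$ from (\ref{shares}). The arrays with $l\ne k$ are free coordinates on $\Theta$, and they undergo a triangular linear map with unit diagonal. So $\psi_{i,k}$ is a bijection.

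The matrices act on functions $\phi:\Theta\times\Lambda\to\mathbb{F}_p$ by
\[
(T_i\phi)(\theta,v)=\phi(\theta,v+e_i),\quad
(Y_{i,k}\phi)(\theta,v)=\phi(\psi_{i,k}\theta,v),\quad
(B_{\sigma,k}\phi)(\theta,v)=\theta_{\sigma,k}(v)\phi(\theta,v),
\]
where $v+e_i$ is now taken cyclically. The inverse variables receive the true inverses. Then $E_\sigma$ is multiplication by ${\bf 1}\{\tau(v)=\sigma\}$, which gives the stated value of $\rho(f_i)$. Relations (\ref{r1}), (\ref{r2}) and (\ref{r4}) hold exactly. Both sides of (\ref{r3}) and of (\ref{r5}) are diagonal, and they agree except possibly on the $1/n$ fraction of the entries with $v_i=n$.
\hfill\QED

\subsection{Achievability for Theorems \ref{thm:univ} and \ref{thm:half}}\label{sec:achend}
For Theorem \ref{thm:half}, take the instance of the system of the given tile set, with $m=0$. If a tiling exists, Lemmas \ref{lemma:scheme} and \ref{lemma:pattern} give $R_Z^*\le\frac12+\frac1n$ for every $n$.

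For Theorem \ref{thm:univ}, we use the following simulation theorem of Aubrun and Sablik \cite{Aubrun_Sablik} and of Durand, Romashchenko and Shen \cite{DRS}, which sharpens a result of Hochman \cite{Hochman}. Its use to realize convex sets as sets of frequencies is due to Chazottes, Gambaudo, Hochman and Ugalde \cite{CGHU}. We state it after the standard recoding of blocks as single tiles.

\begin{quote}
{\it Let $\Xi$ be the set of bi-infinite sequences over a finite alphabet that avoid a set of words listed by an algorithm. Then there is a tile set, with a labeling $\lambda$ by this alphabet, such that the arrays $\lambda\circ\tau$ of its tilings $\tau$ are exactly the arrays $(v_1,v_2)\mapsto\xi_{v_1}$ with $\xi\in\Xi$.}
\end{quote}

Let $\mathcal{C}^+=\mathcal{C}+[0,\infty)^m$, a closed convex set. A nonnegative vector lies in $\mathcal{C}^+$ exactly when truncating its coordinates at $1$ gives a point of $\mathcal{C}$. Let $\Xi$ consist of the sequences over $\{0,1\}^m$ such that
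\begin{eqnarray}
\frac{\xi_{t+1}+\cdots+\xi_{t+n}+(1,\cdots,1)}{n}\in\mathcal{C}^+ \qquad\mbox{for all } t\in\mathbb{Z},\ n\ge1. \label{allowed}
\end{eqnarray}
The words that violate (\ref{allowed}) can be listed, because $\mathcal{C}$ is effective. So the simulation theorem gives a labeled tile set. The instance of its system is the one claimed in Theorem \ref{thm:univ}. It does not depend on the field.

Given ${\bf R}\in\mathcal{C}$, put $\xi_t=\lfloor(t+1){\bf R}\rfloor-\lfloor t{\bf R}\rfloor$ coordinatewise. Any $n$ consecutive terms have a sum within $1$ of $n{\bf R}$ in every coordinate, so $\xi\in\Xi$. Apply Lemmas \ref{lemma:pattern} and \ref{lemma:scheme} to a tiling labeled by $\xi$, and let $n\to\infty$. This shows that $({\bf R},\frac12,\cdots,\frac12)\in\mathcal{R}$.

\section{Converse Proof}\label{sec:conv}
We go from an arbitrary scheme to a finite set, from the set to matrices, and from the matrices to tilings. The first step uses the fact that each message carries the whole input of its sender (cf.\ \cite[Lemma 2]{Yuan_Sun}).

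\begin{lemma}\label{lemma:set}
For every scheme for a two-sum instance there is a set $\Omega$ of $K\times L$ matrices ${\bf D}$ with ${\bf F}{\bf D}={\bf 0}$, such that ${\bf D}\mapsto{\bf G}{\bf D}$ is a bijection from $\Omega$ to $\V^2$, and the $k$-th row takes at most $q^{L_k}$ values on $\Omega$ for each $k$.
\end{lemma}

{\it Proof:} For each value of $Z_k$ of positive probability, the map $W_k\mapsto X_k$ is injective. Otherwise two input matrices that differ only in row $k$ would give the same messages under some key tuple of positive probability. They have different values of $F$, since column $k$ of ${\bf F}$ is nonzero, and this contradicts (\ref{corr}).

Fix a message tuple of positive probability, and let $\Omega_0$ be the support of ${\bf W}$ given this tuple. By injectivity, $W_k$ takes at most $q^{L_k}$ values on $\Omega_0$. By (\ref{corr}), $F$ is constant on $\Omega_0$. By (\ref{twosum}), $G$ is uniform and independent of $F$, so by (\ref{security}) it is independent of the messages. Thus $G$ takes every value in $\V^2$ on $\Omega_0$. Keep one matrix for each value, and subtract a fixed element of $\Omega_0$ from all of them.
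\hfill\QED

\bigskip
For finite sets $S,T$ in a vector space, let $\mathsf{E}(S,T)$ count the solutions of $s+t=s'+t'$ with $s,s'\in S$ and $t,t'\in T$. We need one result from additive combinatorics.

\begin{lemma}\label{lemma:pfr}
For each prime $p$ there is a constant $c_p$ with the following property. Let $S$ be a nonempty subset of a finite vector space over $\mathbb{F}_p$, and suppose $\mathsf{E}(S,S)\ge|S|^3/\kappa$ with $\kappa\ge2$. Then some coset of a subspace of size at most $|S|$ contains at least $\kappa^{-c_p}|S|$ elements of $S$.
\end{lemma}

{\it Proof:} The Balog--Szemer\'edi--Gowers theorem \cite[Section 2.5]{Tao_Vu} gives $S'\subseteq S$ with $|S'|\ge\kappa^{-O(1)}|S|$ and $|S'+S'|\le\kappa^{O(1)}|S'|$. By the polynomial Freiman--Ruzsa theorem \cite[Theorem 1.1]{GGMT2}, such a set is covered by $\kappa^{O(p^3)}$ cosets of a subspace of size at most $|S'|$. Take the coset that contains the most elements of $S'$.
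\hfill\QED

\subsection{From Arbitrary Schemes to Matrices}
Consider any scheme for an instance of a system $\mathcal{S}$, and select one copy of each pair. If the selected copy consists of Users $k,k'$, the \emph{excess} of the pair is $(L_k+L_{k'})/L-1$. The next lemma is the core of the paper.

\begin{lemma}\label{lemma:rigid}
There is an integer $C\ge1$, depending only on $p$ and $\mathcal{S}$ and computable from $\mathcal{S}$ for fixed $p$, such that the following hold for every scheme, every selection of copies and every $\epsilon>0$.
\begin{enumerate}
\item[(a)] Pairs of level $0$ have nonnegative excess. If all pairs of level at most $\ell$ have excess at most $\epsilon$, where $\ell\geq 0$, then all pairs of level $\ell+1$ have excess at least $-C\epsilon$.
\item[(b)] If all pairs have excess at most $\epsilon$, then some tuple $A$ of matrices over $\mathbb{F}_p$ has defect at most $C\epsilon$ and $\rho(f_i(A))\le L_i/L+C\epsilon$ for all $i\in[m]$.
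\end{enumerate}
\end{lemma}

{\it Proof:} Take $\Omega$ from Lemma \ref{lemma:set}. The symbols are $\V$-valued functions on $\Omega$, and by (\ref{GD}) the map $(x,r)$ is a bijection onto $\V^2$. In a pair $\pair{z}{u}$ of level $0$, the sum $z=u+(z-u)$ takes all $q^L$ values. So its excess is nonnegative.

Now assume that the pairs of level at most $\ell$ have excess at most $\epsilon$. Replacing $\Omega$ by a Cartesian power multiplies $L$ and all $L_k$ by the same integer, so we may assume $\delta\triangleq\epsilon L\ge1$. Call a subset of $\Omega$ \emph{large} if its size is at least $q^{2L-O(\delta)}$. We write $\approx,\lesssim,\gtrsim$ for relations that hold up to $O(\delta)$. We will pass repeatedly to smaller large sets. Each passage multiplies the implied constants by a factor that depends only on $p$, and the number of passages is bounded by a constant times the length of the list (\ref{pA})--(\ref{pC}). This makes the final constant $C$ computable.

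Entropies refer to a uniform point of the current large set. On every large set,
\begin{eqnarray}
H(x,r)\approx2L. \label{full}
\end{eqnarray}
For a pair $\pair{z}{u}$ of level at most $\ell$ we have $H(u,z)\le H(u)+H(z-u)\lesssim L$, and hence
\begin{eqnarray}
H(z)\approx L \quad\Longrightarrow\quad H(u|z)\approx0. \label{func}
\end{eqnarray}
Finally, a function of entropy $O(\delta)$ is constant on a large subset, because its most likely value has probability at least $q^{-O(\delta)}$.

\medskip
{\it Step 1: The subspaces.} Fix $j$, and write $a=a_j$, $a'=x-a$, $b=b_j$, $b'=r-b$. Let $\alpha,\alpha',\beta,\beta',\gamma,\gamma'$ be the key lengths of the selected users with forms $a,a',b,b',a+b,a'+b'$ in (\ref{pA}). Then
\begin{eqnarray}
\alpha+\alpha'\approx\beta+\beta'\approx\gamma+\gamma'\approx L. \label{sums}
\end{eqnarray}
Since $a,a',b,b'$ determine $x,r$, every large set satisfies
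\begin{eqnarray}
H(a,b)\ge H(x,r)-\alpha'-\beta'\approx\alpha+\beta. \label{indep}
\end{eqnarray}
Therefore $\gamma\ge H(a+b)\ge H(a|b)\gtrsim\alpha$. In the same way $\gamma\gtrsim\beta$, $\gamma'\gtrsim\alpha'$ and $\gamma'\gtrsim\beta'$. By (\ref{sums}), this forces $\alpha\approx\beta\approx\gamma$ and $\alpha'\approx\beta'\approx\gamma'$.

Let $S$ be the set of values of $a$ that have probability at least $q^{-\alpha}/2$, and let $T$ be the set of all values of $b$. The points with $a\in S$ make up at least half of the current set. Applying (\ref{indep}) to them, we see that $(a,b)$ takes at least $q^{2\alpha-O(\delta)}$ values in $S\times T$. In particular $q^{\alpha-O(\delta)}\le|S|\le q^\alpha$. These values of $(a,b)$ have at most $q^\gamma$ different sums, so the Cauchy--Schwarz inequality gives
\[
\mathsf{E}(S,T)\ge q^{4\alpha-\gamma-O(\delta)}\ge q^{3\alpha-O(\delta)}.
\]
Group the solutions by the difference $s-s'=t'-t$ and apply Cauchy--Schwarz again. This gives $\mathsf{E}(S,T)^2\le\mathsf{E}(S,S)\,\mathsf{E}(T,T)\le\mathsf{E}(S,S)\,q^{3\beta}$, and hence $\mathsf{E}(S,S)\ge q^{-O(\delta)}|S|^3$.

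By Lemma \ref{lemma:pfr}, a coset of an $\mathbb{F}_p$-subspace $\mathcal{A}$ with $|\mathcal{A}|\le q^\alpha$ contains at least $q^{\alpha-O(\delta)}$ elements of $S$. Each of them has probability at least $q^{-\alpha}/2$, so $a$ lies in this coset on a large subset. We pass to that subset. The same argument for $a',b'$ then places $a'$ in one coset of an $\mathbb{F}_p$-subspace $\mathcal{A}'$ with $|\mathcal{A}'|\le q^{\alpha'}$.

\medskip
{\it Step 2: The projections.} Now $x=a+a'$ lies in one coset of $\mathcal{A}+\mathcal{A}'$, and $H(x)\approx L$. Thus
\[
|\mathcal{A}\cap\mathcal{A}'|=|\mathcal{A}||\mathcal{A}'|/|\mathcal{A}+\mathcal{A}'|\le q^{O(\delta)}.
\]
Replace $\mathcal{A}$ by a complement of $\mathcal{A}\cap\mathcal{A}'$ in $\mathcal{A}$. The old coset splits into at most $q^{O(\delta)}$ new ones, and we keep the most likely one. We now have $\mathcal{A}\cap\mathcal{A}'=\{0\}$. Let $P_j:\V\to\V$ be an $\mathbb{F}_p$-linear map that is the identity on $\mathcal{A}$ and zero on $\mathcal{A}'$. Carry out Steps 1 and 2 for every $j$ in turn.

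\medskip
{\it Step 3: Other pairs use the same projections.} Fix $j$ and keep the notation above. Suppose that $\pair{z}{u}$ and $\pair{z+x}{u+a}$ are pairs of level at most $\ell$, and that $H(z,x)\approx2L$. We claim that
\begin{eqnarray}
u-P_jz \quad\mbox{is constant on a large subset.} \label{claim}
\end{eqnarray}
The hypothesis gives $H(z)\approx L$ and $H(x|z)\approx L$, so $H(u|z)\approx0$ by (\ref{func}). Since $a$ lies in a fixed coset of $\mathcal{A}$, the sum $u+a$ determines $u\bmod\mathcal{A}$. Therefore
\begin{eqnarray}
H(u+a)&=&H(u\bmod\mathcal{A})+H(u+a\,|\,u\bmod\mathcal{A}) \notag\\
&\ge&H(u\bmod\mathcal{A})+H(a\,|\,u,z) \notag\\
&\gtrsim&H(u\bmod\mathcal{A})+H(a|z).
\end{eqnarray}
The same bound holds for $u'=z-u$, $a'$ and $\mathcal{A}'$. Add the two bounds and use $H(a|z)+H(a'|z)\ge H(x|z)$. As $u+a$ and $u'+a'$ are the two forms of the second pair, we get
\begin{eqnarray}
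L\ \gtrsim\ H(u+a)+H(u'+a')\ \gtrsim\ H(u\bmod\mathcal{A})+H(u'\bmod\mathcal{A}')+L.
\end{eqnarray}
So on a large subset, $u$ lies in one coset of $\mathcal{A}$ and $u'$ lies in one coset of $\mathcal{A}'$. There $u-P_jz=(I-P_j)u-P_ju'$ is constant, which proves (\ref{claim}).

\medskip
{\it Step 4: Words.} Apply (\ref{claim}) with $z=r$ and $u=b_j$, for every $j$. This makes each $b_j-P_jr$ constant. We show by induction on $|w|$ that, after passing to large subsets,
\begin{eqnarray}
y_w-w(P)x \quad\mbox{is constant for all } w\in\mathcal{W} \mbox{ with } |w|\le\ell. \label{words}
\end{eqnarray}
This is trivial for the empty word. Let $w=Q_jv$ and $z=y_v+r$. By induction $y_v$ is a function of $x$, so $(z,x)$ determines $(x,r)$, and $H(z,x)\approx2L$ by (\ref{full}). Applying (\ref{claim}) to the pairs (\ref{pB}) makes $y_w+b_j-P_j(y_v+r)$ constant. Hence $y_w-P_jy_v$ is constant, and the induction is complete.

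\medskip
{\it Step 5: Conclusion.} In a pair $\pair{z}{u}$ of level $\ell+1$, we have $z=y_v+r$ or $z=y_v+r+x$ with $|v|=\ell$. By (\ref{words}), $(z,x)$ determines $(x,r)$. So the two key lengths add up to at least $H(z)\gtrsim L$, which proves (a).

For (b), let $\ell$ be the highest level. Define $A$ by (\ref{subst}) with $Q=P$, viewing the $P_j$ as matrices over $\mathbb{F}_p$. If $\varphi$ is an output or a relation, then $y_{\hat\varphi}-\varphi(A)x$ is constant by (\ref{words}). Hence
\begin{eqnarray}
H(y_{\hat\varphi}|r)\ \ge\ H(x|r)-\log_q|\ker\varphi(A)|\ \approx\ \rho(\varphi(A))L.
\end{eqnarray}
For $\varphi=f_i$, the left side is at most $L_i$. For $\varphi=g_h$, it is at most $H(b_1+y_{\hat g_h}|r)+H(b_1|r)$, which is $O(\delta)$ by (\ref{func}) applied to (\ref{pC}) and (\ref{pA}). Dividing by $L$ proves (b).
\hfill\QED

\subsection{From Matrices to Tilings}
\begin{lemma}\label{lemma:measure}
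Suppose that the system of a labeled tile set has a sequence of matrix tuples over $\mathbb{F}_p$ whose defects tend to $0$, and that $\limsup\rho(f_i)\le R_i$ along this sequence for all $i\in[m]$. Then there is a random tiling $\tau$ with a translation invariant law and $\mathbb{E}\,\lambda_i(\tau(0))\le R_i$ for all $i\in[m]$. In particular, a tiling exists.
\end{lemma}

{\it Proof:} Fix a nonprincipal ultrafilter on the indices of the sequence. In the ring of sequences of matrices of the given sizes, let $\rho$ denote the limit of the normalized rank along the ultrafilter. The sequences with $\rho=0$ form a two-sided ideal. In the quotient ring, $\rho$ is well defined and all relations of the system hold exactly. We have $\rho(1)=1$, and $\rho$ is subadditive and invariant under conjugation. It is additive on orthogonal idempotents $E,E'$, because
\[
\begin{bmatrix}E\\E'\end{bmatrix}(E+E')\begin{bmatrix}E&E'\end{bmatrix}=\begin{bmatrix}E&0\\0&E'\end{bmatrix}.
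\]

We first show that all translates of all shares commute. Take $B=B_{\sigma,l}$ and $B'=B_{\sigma',l'}$, and choose $k\in[3]\setminus\{l,l'\}$. Put $c(v)=B\,B'[v]-B'[v]\,B$. By (\ref{r1}) and (\ref{r5}), conjugation by $Y_{i,k}$ turns $c(v)$ into the commutator of $B+B[e_i]$ and $B'[v]+B'[v+e_i]$. Expanding it gives
\begin{eqnarray}
Y_{i,k}\,c(v)\,Y_{i,k}^{-1}=c(v)+c(v+e_i)+c(v-e_i)[e_i]+c(v)[e_i].
\end{eqnarray}
If $c(v)=0$, this shows that $c(v+e_i)=0$ if and only if $c(v-e_i)=0$. So if $c$ vanishes at two adjacent cells of a row or column, it vanishes on that whole row or column. By (\ref{r4}) it vanishes on $\{0,1\}^2$, hence on two adjacent rows, and hence everywhere.

Thus all $E_\sigma[v]$ commute. By (\ref{r2}), for each finite $\Lambda\subset\mathbb{Z}^2$ the products $\prod_{v\in\Lambda}E_{\pi(v)}[v]$, with $\pi\in\Sigma^\Lambda$, are orthogonal idempotents with sum $1$. Therefore
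\begin{eqnarray}
\Pr(\tau|_\Lambda=\pi)\triangleq\rho\Big(\prod_{v\in\Lambda}E_{\pi(v)}[v]\Big)
\end{eqnarray}
is a consistent family of distributions. By Kolmogorov's extension theorem it defines a random element $\tau$ of $\Sigma^{\mathbb{Z}^2}$. Its law is translation invariant because $\rho$ is invariant under conjugation. By (\ref{r3}), $\tau$ is almost surely a tiling. Finally, $\mathbb{E}\,\lambda_i(\tau(0))=\rho(f_i)\le R_i$.
\hfill\QED

\subsection{Converse for Theorems \ref{thm:univ} and \ref{thm:half}}
Consider the instance of a labeled tile set, and suppose $({\bf R},\frac12,\cdots,\frac12)\in\mathcal{R}$ with ${\bf R}\in[0,1]^m$. For each $\epsilon>0$ there is then a scheme in which all pairs have excess at most $\epsilon$ and $L_i/L\le R_i+\epsilon$ for $i\in[m]$. Lemma \ref{lemma:rigid}(b) with $\epsilon\to0$, followed by Lemma \ref{lemma:measure}, gives a translation invariant random tiling with $\mathbb{E}\,\lambda(\tau(0))\le{\bf R}$.

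For Theorem \ref{thm:half}, Lemma \ref{lemma:rigid}(a) gives $R_Z^*\ge1/2$, and we have just shown that equality implies the existence of a tiling. With Section \ref{sec:achend}, this proves the theorem.

For Theorem \ref{thm:univ}, the labels along each row of $\tau$ satisfy (\ref{allowed}). Since $\mathcal{C}^+$ is convex, taking expectations gives
\[
\mathbb{E}\,\lambda(\tau(0))+\tfrac1n(1,\cdots,1)\in\mathcal{C}^+\qquad\mbox{for every } n .
\]
As $\mathcal{C}^+$ is closed and upward closed, ${\bf R}\in\mathcal{C}^+\cap[0,1]^m=\mathcal{C}$. With Section \ref{sec:achend}, this proves (\ref{section}).
\hfill\QED

\section{Proof of Theorem \ref{thm:sum}}\label{sec:sum}
When the sum of the rates is minimized, a scheme may give some pairs a positive excess in order to save elsewhere. We can rule this out because the error in Lemma \ref{lemma:rigid} is linear in $\epsilon$. We also need an undecidable rank inequality with a linear error term. The undecidability of linear rank inequalities was proved in \cite{Bag1,Bag2}. Lemma \ref{lemma:machine} below is a statement of that kind, and we prove it in the form that we need.

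A two-counter machine has finitely many states and one instruction for each non-halting state $s$. An instruction either increments a counter and goes to a state $s'$, or tests a counter. The test goes to $s'$ if the counter is zero, and otherwise decrements it and goes to $s''$. The machine starts in a non-halting state $s_0$ with both counters zero. No algorithm lists the machines that run forever \cite{Minsky}.

\begin{lemma}\label{lemma:machine}
From a two-counter machine one can compute a nonempty word $c_0$ and relations with no constant terms, such that the following hold over $\mathbb{F}_p$.
\begin{enumerate}
\item[(a)] If the machine makes at least $n$ steps, every tuple of defect $\eta$ has $\rho(c_0)\le2^{-n}+16\eta$.
\item[(b)] If the machine halts, some tuple of defect $0$ has $\rho(1-c_0)<1$.
\end{enumerate}
\end{lemma}

{\it Proof:} Take variables $O,J,J'$ and one variable $S_s$ for each state. Write the configuration with state $s$ and counters $i,j$ as the word $OJ^iS_sJ'^jO$. An instruction on the first counter becomes the rewriting rule $S_s\to JS_{s'}$, or the two rules $OS_s\to OS_{s'}$ and $JS_s\to S_{s''}$. For the second counter, use the mirror images with $J'$. Exactly one rule applies to each non-halting configuration. Let $c_t$ be the word at time $t$, so that $c_0=OS_{s_0}O$ and $|c_t|\le t+3$.

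For each rule $u\to u'$ take four new variables $U_1,U_2,V_1,V_2$. The relations say that they commute with $O,J,J'$, and that
\begin{eqnarray}
U_k\,u'\,V_l={\bf 1}\{k=l\}\,u \qquad (k,l\in[2]). \label{double}
\end{eqnarray}

(a) Consider the rule applied at time $t$. In $U_kc_{t+1}V_l$, move $U_k$ and $V_l$ inward and apply (\ref{double}). This uses at most $|c_t|$ relations, and yields ${\bf 1}\{k=l\}c_t$. So for $d\times d$ matrices, $[U_1;U_2]\,c_{t+1}\,[V_1\ V_2]$ differs from $\mathrm{diag}(c_t,c_t)$ by a matrix of rank at most $4(t+3)\eta d$. Hence
\[
2\rho(c_t)\le\rho(c_{t+1})+4(t+3)\eta .
\]
Iterating gives $\rho(c_0)\le2^{-n}+2\eta\sum_{t\ge0}(t+3)2^{-t}=2^{-n}+16\eta$.

(b) Let the run be $(s_t,i_t,j_t)$ for $0\le t\le n$, with $s_n$ halting. We work in a tensor product of two spaces. The first has a basis $e_0,\cdots,e_n$. On it, let $O=e_0e_0^\top$, $Je_i=e_{i-1}$ for $i\geq 1$, $Je_0=0$ and $J'=J^\top$. The second has as its basis the strings over $\{1,2\}$ of length at most $n$, and $\Pi_t$ projects onto the strings of length $t$. Put
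\[
S_s=\sum_{t:\,s_t=s}e_{i_t}e_{j_t}^\top\otimes\Pi_t .
\]
Fix a rule $u\to u'$. Let $V_l$ append $l$ to a string of length $t$ if this rule is applied at time $t$, and send the string to $0$ otherwise. Let $U_k=V_k^\top$. These act on the second factor, so they commute with $O,J,J'$.

Write $u=\sum_tu_t\otimes\Pi_t$ and $u'=\sum_tu'_t\otimes\Pi_t$. For each type of rule, $u_t=0$ unless the rule is applied at time $t$, and in that case $u_t=u'_{t+1}$. This gives (\ref{double}). Finally, $c_0$ is the sum of $e_0e_0^\top\otimes\Pi_t$ over the times $t$ at which the configuration is the initial one. It is a nonzero idempotent, so $\rho(1-c_0)<1$.
\hfill\QED

\bigskip
Let $\mathcal{S}$ have these relations and the single output $f_1=1-c_0$. Let $C$ be as in Lemma \ref{lemma:rigid}, let $n_0$ be the number of pairs in the list (\ref{pA})--(\ref{pC}), and let $D$ be the highest level. Put $\mu=(n_0+17)C$, and form the instance in which each pair of level $\ell$ has $\mu^{D-\ell+1}$ copies. For fixed $q$, this instance is computable from the machine. Counting copies, it has $(K-1)/2$ pairs.

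{\it A scalar scheme.} In (\ref{scheme}) take $L=1$ and set all symbols other than $x,r$ to zero. Since the relations have no constant terms, the first user of every pair needs no key. So the sum of the rates is at most $(K+1)/2$.

{\it A lower bound.} Take any scheme, and select for each pair a copy of least excess. Let $\epsilon_\ell\ge0$ be the largest excess among the pairs of level at most $\ell$, and put $\epsilon_{-1}=0$. We apply Lemma \ref{lemma:rigid} with $\epsilon$ decreasing to these values. By part (a), each pair of level $\ell$ has excess at least $-C\epsilon_{\ell-1}$. Also, either one of these pairs has excess $\epsilon_\ell$, or $\epsilon_\ell=\epsilon_{\ell-1}$. In both cases the selected excesses at level $\ell$ add up to at least
\[
\epsilon_\ell-(1+n_0C)\epsilon_{\ell-1}\ \ge\ \epsilon_\ell-\mu\epsilon_{\ell-1}.
\]
Suppose that the machine makes at least $n$ steps. Since $\rho(1-c_0)\ge1-\rho(c_0)$, Lemmas \ref{lemma:rigid}(b) and \ref{lemma:machine}(a) give $L_1/L\ge1-2^{-n}-17C\epsilon_D$. Therefore
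\begin{eqnarray}
\sum_{k\in[K]}\frac{L_k}{L}&\ge&\frac{L_1}{L}+\frac{K-1}{2}+\sum_{\ell=0}^{D}\mu^{D-\ell+1}(\epsilon_\ell-\mu\epsilon_{\ell-1}) \notag\\
&=&\frac{L_1}{L}+\frac{K-1}{2}+\mu\epsilon_D\ \ \ge\ \ \frac{K+1}{2}-2^{-n}. \label{sumbound}
\end{eqnarray}

{\it Conclusion.} Every machine makes at least one step. When $L=1$ the left side of (\ref{sumbound}) is an integer, so taking $n=1$ shows that $\min_{\mathcal{R}_{\rm sc}}\sum_kR_k=(K+1)/2$. If the machine runs forever, letting $n\to\infty$ in (\ref{sumbound}) shows that the minimum over $\mathcal{R}$ is the same. If the machine halts, Lemmas \ref{lemma:machine}(b) and \ref{lemma:scheme} give an achievable tuple with sum $(K-1)/2+\rho(1-c_0)<(K+1)/2$. Hence (\ref{sumopt}) holds exactly when the machine runs forever, which proves Theorem \ref{thm:sum}.
\hfill\QED

\section{Discussion}
The total key rate of vector linear secure aggregation is a difference of two ranks, yet the way in which that randomness can be divided among the users has no general decidable description. Our converses hold for all schemes and our schemes are linear, so the three theorems remain true if only linear schemes are allowed.

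Three questions are not settled here. First, our instances have many users and protect two linear combinations. We do not know whether undecidability persists when ${\bf G}$ has one row or when ${\bf F}$ is the plain sum, and we do not determine the rate of the three-user example of \cite{Yuan_Sun}. Second, our results concern exact optimality. The section in Theorem \ref{thm:univ} lies on the boundary of $\mathcal{R}$, and in Theorem \ref{thm:half} the gap $R_Z^*-1/2$ may be extremely small. They leave open whether an algorithm can approximate $R_Z^*$ to any prescribed accuracy. Third, we do not know whether every nonempty section of the form (\ref{section}) is an effective tradeoff.

Among earlier work, K\"uhne and Yashfe \cite{Kuhne_Yashfe} obtained undecidability from approximate matrix representations in the rank metric, and Yashfe \cite{Yashfe} extended it to limits of entropy functions through an incidence theorem. The counterpart of that extension here is Lemma \ref{lemma:rigid}, which uses the additive structure of the inputs to recover actual matrices with linear loss. The cones of linear rank vectors were recently shown not to be polyhedral \cite{Cones}, and the polynomial Freiman--Ruzsa theorem has been applied in information theory to Reed--Muller codes \cite{ASSV}. It would be interesting to see whether the argument of Lemma \ref{lemma:rigid} yields converses against nonlinear schemes in other problems with linear demands, such as secure network function computation \cite{Xu_Chen_Ge}.

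\end{document}
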